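\documentclass[onecolumn,11pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{prop}{\textbf{Proposition}}
\newtheorem{coro}{\textbf{Corollary}}
\newtheorem{defn}{\textbf{Definition}}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A Polynomial Gap Between the Information Flows of Causal and Delay-Free Loops with Independent Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study feedback loops of two blocks over finite alphabets, driven by independent inputs. The law of conservation of information flow holds in such a loop even when it has no delay, provided its equations have a unique solution for every input. We show that delay can nevertheless be polynomially expensive. For arbitrarily large $C$, we construct a delay-free loop with independent uniform inputs whose signals carry $C$ bits and determine a certain bit. Every causal finite-alphabet loop that guesses this bit with a fixed advantage needs an information flow of at least $C^{\alpha}/(\log C)^{4}$ bits per instance, where $\alpha=\log_3(7/2)>1.14$. The bound allows any number of samples, shared randomness, and joint coding of any number of instances. It follows from a new average-case lower bound for decision trees, combined with known compression and lifting theorems. We also consider delay-free loops in which every pair of signal values has positive probability. We prove that such a loop can be reproduced causally, link by link and with vanishing excess rate, only if a relabeling of its signals already makes it causal.
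\end{abstract}

\section{Introduction}\label{sec:intro}
Massey's directed information~\cite{massey90},
\begin{align}\label{eq:massey}
I(U^k\to Y^k)\triangleq\sum_{i=1}^{k}I(Y(i);U^i|Y^{i-1}),
\end{align}
is the standard tool for bounding the data rates that a feedback system needs~\cite{silva11,atay26,tsur26}.\footnote{We write $U^i$ for $U(1),\ldots,U(i)$. Logarithms are to base two unless another base is shown.} Its usefulness rests on a few general laws. Suppose that one block maps $U$ to $Y$ under the influence of an exogenous signal $R$, and that a second block maps $Y$ back to $U$ under the influence of an independent signal $Q$. Derpich, Silva and {\O}stergaard~\cite{dso13} (see also~\cite{do21}) established the Markov chain
\begin{align}\label{eq:markov}
R\longleftrightarrow(U,Y)\longleftrightarrow Q
\end{align}
and the law of conservation of information flow
\begin{align}\label{eq:flow}
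I(U\to Y)=I(Q;Y),
\end{align}
and they derived from these a closed-loop data-processing inequality. A third law, due to Massey and Massey~\cite{massey05}, is
\begin{align}\label{eq:mm}
I(U\to Y)+I(Y\to U)=I(U;Y),
\end{align}
where the second term accounts for the delay in the return path. The blocks may be non-linear and time varying. The structural hypothesis in~\cite{dso13} is that they are causal, with a total delay of one sample or more.

This paper asks what that hypothesis costs. Without it, the loop is a pair of simultaneous equations. If the alphabets are finite and the equations always have exactly one solution, then \eqref{eq:markov}--\eqref{eq:mm} remain true. Besides, one sample of delay looks like a mild requirement, since samples can be arbitrarily short and a block code can interleave many independent instances. One may thus expect that what a delay-free loop does with $C$ bits can be done causally with $O(C)$ bits. This is true for linear loops. If it fails in general, then rate bounds built only on \eqref{eq:markov}--\eqref{eq:mm} can miss even the order of magnitude of the required rate.

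Related questions have been studied in two other areas. In network coding, Harvey, Kleinberg, Nair and Wu~\cite{hknw07} exhibited a circular code that cannot be made causal. Blasiak and Kleinberg~\cite{bk10} characterized the codes that can be serialized. For linear codes, they also studied the number of extra bits that serialization takes and its behavior under parallel composition.

In communication complexity, the counterpart of a delay-free loop is a partition of the input pairs into product sets, called rectangles. Information measures based on the rectangle property alone are studied in~\cite{pp16}. Not every such partition is produced by a protocol~\cite{kush92}, but if it has $2^C$ members, then $O(C^2)$ bits suffice to find the one containing the input~\cite{auy83}. Polynomial lower bounds were obtained in~\cite{gpw18,gjpw18}, and a nearly quadratic one for randomized protocols in~\cite{anshu16}. These are worst-case bounds, whose hard instances contain a structure planted jointly in the two inputs. They do not cover independent inputs, which \eqref{eq:markov} and \eqref{eq:flow} require and which can make a problem much easier~\cite{bfs86}. For independent inputs, an essentially quadratic upper bound in terms of the partition bound is proved in~\cite{hjr16}. In the other direction, we know only of constant-factor gaps. For example, a product distribution is used in~\cite{wund26} to obtain a zero-error lower bound of $2.02$ bits against a rectangle-based rate of $2$ bits.

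Our main result is that the gap is polynomial for independent inputs as well. We construct finite, uniquely solvable, delay-free loops with uniform inputs and $C$-bit signals for which \emph{causally guessing a single bit of the solution, with any fixed advantage, takes more than $C^{1.14}$ bits of information flow per instance} once $C$ is large. The causal loop has finite alphabets, but its horizon and block length are unrestricted.

The construction iterates a four-bit partition due to Savick\'y~\cite{sav02}. The same partition was iterated in~\cite{krs15} to obtain a worst-case bound for randomized decision trees, and average-case versions of these complexity measures are compared in~\cite{kss24}. Our new step is to relabel the cells at random after every iteration. We show that the average cost of locating the input then multiplies from one iteration to the next, under the uniform distribution and with almost no loss. Theorems of Sherstov~\cite{sher18} and of G\"o\"os, Pitassi and Watson~\cite{gpw20} carry this bound over to feedback loops.

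Our second result determines when delay costs nothing, for loops in which every pair of signal values can occur. Block codes reproduce each signal on its own link with vanishing excess rate if and only if a single instance of the loop is causal after relabeling.

Section~\ref{sec:prelim} describes the two kinds of loop. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Sections~\ref{sec:appl} and~\ref{sec:concl} discuss their uses and conclude the paper. The appendix contains three lemmas and the two quoted theorems.

\section{Preliminaries}\label{sec:prelim}
\subsection{System Description}
Throughout, $R$ and $Q$ are independent, and they take every value in the finite sets $\mathcal R$ and $\mathcal Q$ with positive probability.

\begin{defn}[Delay-Free Loop]
\textit{A delay-free loop consists of finite sets $\mathcal U,\mathcal Y$ and the equations
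\begin{align}\label{eq:static}
y=S_1(u,r),\qquad u=S_2(y,q).
\end{align}
It is well posed if \eqref{eq:static} has exactly one solution $(u,y)\in\mathcal U\times\mathcal Y$ for every $(r,q)$. The solution for the input $(R,Q)$ is denoted by $(U,Y)$.}
\end{defn}

A causal loop may process $N$ independent instances $(R_t,Q_t)$, $t=1,\ldots,N$, at once. We collect them in $\mathbf R$ and $\mathbf Q$, and write $\mathbf U,\mathbf Y$ for the corresponding solutions of \eqref{eq:static}.

\begin{defn}[Causal Loop]
\textit{A causal loop with block length $N$ and horizon $k$ generates finite-alphabet signals
\begin{align}\label{eq:causal}
A(i)=F_i(B^{i-1},\mathbf R,W,Z_1),\qquad B(i)=G_i(A^{i},\mathbf Q,W,Z_2),\qquad i=1,\ldots,k,
\end{align}
where $\mathbf R,\mathbf Q,W,Z_1,Z_2$ are mutually independent. Its information flow per instance is
\begin{align}\label{eq:Phi}
\Phi\triangleq\frac1N I(\mathbf R,\mathbf Q;A^k,B^k|W).
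\end{align}}
\end{defn}

Here $W$ is shared side information, such as a dither, and $Z_1,Z_2$ are local noises. Since $N\Phi\le H(A^k,B^k|W)$, the flow is a lower bound on the total average data rate per instance under prefix-free coding. The corresponding quantity for a delay-free loop is $I(R,Q;U,Y)=H(U,Y)$.

Let $f:\mathcal R\times\mathcal Q\to\{0,1\}$. A causal loop \emph{guesses $f$ with advantage $\gamma$} if one of its blocks can form, from its own exogenous inputs and $(A^k,B^k)$, estimates $\hat f_t$ such that
\begin{align*}
\frac1N\sum_{t=1}^N\Pr\{\hat f_t=f(R_t,Q_t)\}\ge\frac12+\gamma .
\end{align*}

\subsection{Directed Information Without a Time Axis}
Formula \eqref{eq:massey} does not apply to \eqref{eq:static}, whose signals have no time index. However, the blocks still define the channels
\begin{align*}
P_1(y|u)\triangleq\Pr\{S_1(u,R)=y\},\qquad P_2(u|y)\triangleq\Pr\{S_2(y,Q)=u\}.
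\end{align*}
For a well-posed loop we therefore set
\begin{align}\label{eq:kernel}
I(U\to Y)\triangleq\E\log\frac{P_1(Y|U)}{P_Y(Y)},\qquad I(Y\to U)\triangleq\E\log\frac{P_2(U|Y)}{P_U(U)}.
\end{align}
If the signals are sequences and the loop is causal, then $P_1$ and $P_2$ are the causally conditioned distributions~\cite{tsur26}, and \eqref{eq:kernel} gives the usual directed informations.

\section{Information Flows With and Without Delay}\label{sec:results}
\subsection{Relationships That Need No Delay}
We first record that well-posedness is enough for the laws recalled in Section~\ref{sec:intro}. The factorization behind this fact is known for finite cyclic causal models~\cite{pd96,fgv25}.

\begin{prop}\label{prop:laws}
\textit{Every well-posed delay-free loop satisfies \eqref{eq:markov}, \eqref{eq:flow} and \eqref{eq:mm}.}
\end{prop}

\subsection{The Gap Between Causal and Delay-Free Flows}
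The following theorem is our main result. Let $\alpha\triangleq\log_3(7/2)=1.140\ldots$

\begin{thm}\label{thm:main}
\textit{For every sufficiently large integer $h$, and with $C=(512h+1)3^h$, there are a well-posed delay-free loop with independent uniform inputs and a function $f:\mathcal R\times\mathcal Q\to\{0,1\}$ with the following properties.
\begin{enumerate}
\item The alphabets $\mathcal U$ and $\mathcal Y$ have $2^C$ elements, $H(U,Y)=C$, and $f(R,Q)$ is a function of $U=Y$.
\item For every $\gamma\in(0,1/2]$ there is $h_0(\gamma)$ such that, if $h\ge h_0(\gamma)$, every causal loop that guesses $f$ with advantage $\gamma$ satisfies
\begin{align}\label{eq:main}
\Phi\ge\frac{C^{\alpha}}{(\log C)^4},
\end{align}
whatever its block length and horizon.
\end{enumerate}}
\end{thm}

Thus the ratio of the causal flow to the delay-free flow is unbounded, even though both loops obey \eqref{eq:markov}--\eqref{eq:mm} exactly.

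\begin{rem}\label{rem:upper}
The exponent in \eqref{eq:main} cannot exceed $2$. If $|\mathcal U|,|\mathcal Y|\le2^C$, the values of $(U,Y)$ partition the inputs into at most $2^{2C}$ rectangles, and the protocol of~\cite{auy83} finds the solution with $O(C^2)$ bits. We do not determine the best exponent in $[\alpha,2]$.
\end{rem}

\begin{rem}
Non-linearity is essential. If $S_1$ is linear over a finite field, the first block can send $S_1(0,R)$, after which the second can solve \eqref{eq:static} and return $U$. This takes $2C$ bits.
\end{rem}

Theorem~\ref{thm:main} also bounds directed informations in the four-block system of~\cite{dso13}. Let the maps $F_i$ and $G_i$ in \eqref{eq:causal} produce intermediate signals $X_1(i)$ and $X_2(i)$, which pass through causal links
\begin{align}\label{eq:links}
A(i)=L_{1,i}(X_1^i,Z_3),\qquad B(i)=L_{2,i}(X_2^i,Z_4).
\end{align}

\begin{coro}\label{coro:links}
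\textit{Suppose that the links \eqref{eq:links} have finite output alphabets and that all the exogenous signals are mutually independent. If the loop guesses the function $f$ of Theorem~\ref{thm:main} with advantage $\gamma$, and $h\ge h_0(\gamma)$, then
\begin{align*}
\frac1N\left[I(X_1^k\to A^k)+I(X_2^k\to B^k)\right]\ge\frac{C^{\alpha}}{(\log C)^4}.
\end{align*}}
\end{coro}

The core of Theorem~\ref{thm:main} is a statement about reading independent bits. A \emph{subcube} of $\{0,1\}^n$ is a set obtained by fixing some of the coordinates. The members of a partition into subcubes will be called \emph{cells}.

\begin{thm}\label{thm:tree}
\textit{There is a constant $c>0$ such that the following holds for all sufficiently large $h$, with $n=4^h$. There are a partition of $\{0,1\}^n$ into cells that each fix exactly $3^h$ coordinates, and a Boolean function $g$ that is constant on each cell, such that every randomized decision tree that outputs $g(z)$ with probability at least $1/2+\gamma$, for uniform $z$, reads on average at least
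\begin{align*}
c\left(\gamma-\frac1h\right)\frac{(7/2)^h}{h}
\end{align*}
coordinates.}
\end{thm}

\subsection{Loops for Which Delay Is Free}
We now turn to the opposite extreme. A causal loop \emph{reproduces} a well-posed delay-free loop \emph{with excess $\varepsilon$} if
\begin{equation}\label{eq:excess}
\begin{aligned}
H(\mathbf Y|A^k,W)&\le\varepsilon N,&\qquad H(A^k|W)&\le N(H(Y)+\varepsilon),\\
H(\mathbf U|B^k,W)&\le\varepsilon N,& H(B^k|W)&\le N(H(U)+\varepsilon).
\end{aligned}
\end{equation}
That is, each link conveys its own delay-free signal and little else. A delay-free loop \emph{admits a time order} if there are injective labelings $y\mapsto a^k$ and $u\mapsto b^k$ under which $S_1$ and $S_2$ take the form $a(i)=F_i(b^{i-1},r)$ and $b(i)=G_i(a^i,q)$.

\begin{thm}\label{thm:rigid}
\textit{Consider a well-posed delay-free loop in which $\Pr\{U=u,Y=y\}>0$ for all $(u,y)\in\mathcal U\times\mathcal Y$. The following statements are equivalent.
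\begin{enumerate}
\item[(i)] The loop admits a time order.
\item[(ii)] For every $\varepsilon>0$, some causal loop reproduces it with excess $\varepsilon$.
\item[(iii)] For every $m\ge1$ and all $r_1,q_1,\ldots,r_m,q_m$, the equations
\begin{align}\label{eq:turns}
y_j=S_1(u_j,r_j),\qquad u_{j+1}=S_2(y_j,q_j),\qquad j=1,\ldots,m,
\end{align}
with $u_{m+1}=u_1$, have at most one solution.
\end{enumerate}}
\end{thm}

Statement (iii) says that the solution stays unique when the loop is closed after $m$ turns instead of one. Its equivalence with (i) is close to the theory of definite automata~\cite{prs63} and to the criterion of~\cite{bk10}. The substance of the theorem is that (ii), which allows arbitrary non-linear block codes, is no weaker.

\begin{rem}
Over the integers modulo $3$, the loop $y=u+r$, $u=q-y$ is well posed and takes all nine values. With $m=2$ and zero inputs, \eqref{eq:turns} has the non-zero solution $(u_1,y_1,u_2,y_2)=(1,1,-1,-1)$. Hence the excess of any causal reproduction is bounded away from zero.
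\end{rem}

\section{Proofs}\label{sec:proofs}
We prove Theorem~\ref{thm:tree} before Theorem~\ref{thm:main}, which depends on it.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:laws}]
By well-posedness,
\begin{align}\label{eq:rect}
\{U=u,Y=y\}=\{S_1(u,R)=y\}\cap\{S_2(y,Q)=u\}.
\end{align}
Conditioning independent variables on a product event leaves them independent, which gives \eqref{eq:markov}. It also follows from \eqref{eq:rect} that $P_{U,Y}(u,y)=P_1(y|u)P_2(u|y)$, which gives \eqref{eq:mm}, and that $P_{Y|Q}(y|q)=P_1(y|S_2(y,q))$, which gives \eqref{eq:flow}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tree}]
Fix $\eta\triangleq1/h$ and $\ell\triangleq4h$. A \emph{strategy} reads coordinates of a uniform string $z$ one at a time, adaptively and with independent coins, and it may stop at any moment. The values read so far define a subcube $\rho$. Given the history, $z$ is uniform on $\rho$.

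Relative to a partition into cells, we call $z$ \emph{certified} once every coordinate fixed by its cell has been read. A cell is \emph{near} $\rho$ if it meets $\rho$ and at most $\ell$ of its fixed coordinates are unread. Let $\sigma(\rho)$ be the probability, given $z\in\rho$, that the cell of $z$ is near $\rho$.

\emph{Step 1: Construction.} The eight patterns
\begin{align}\label{eq:base}
{*}000,\quad{*}111,\quad0{*}01,\quad1{*}10,\quad01{*}0,\quad10{*}1,\quad001{*},\quad110{*}
\end{align}
partition $\{0,1\}^4$, where $*$ marks a free position. The two patterns with the same free position differ in all three of their fixed positions. Hence, \emph{given the values in two positions, at most one value in any third position completes a pattern}.

We define partitions $\mathcal P_j$ of $\{0,1\}^{4^j}$ for $j=0,\ldots,h$. Let $\mathcal P_0$ consist of the two singletons. Given $\mathcal P_j$, Lemma~\ref{lem:signs} in the appendix provides a function $g_j$, constant on its cells, such that
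\begin{align}\label{eq:bias}
\left|\E\left[(-1)^{g_j(z)}\,\middle|\,z\in\rho\right]\right|\le\sigma(\rho)+\eta\qquad\text{for every subcube }\rho .
\end{align}
To define $\mathcal P_{j+1}$, split the string into four \emph{segments} $z_1,\ldots,z_4$ of length $4^j$. Exactly one pattern in \eqref{eq:base} matches $(g_j(z_1),\ldots,g_j(z_4))$. The cell of the string fixes the $\mathcal P_j$-cells of the three segments in the fixed positions of this pattern, and leaves the remaining segment free. This yields a partition whose cells fix $3^{j+1}$ coordinates. We will prove the theorem for $\mathcal P_h$ and $g=g_h$.

Let $c_j$ be the largest number such that every strategy for $\mathcal P_j$ satisfies
\begin{align*}
\E[\text{number of coordinates read}]\ge c_j\Pr\{z\text{ is certified}\}.
\end{align*}
Clearly $c_j\ge3^j$. Let $j_0$ be the least integer with $3^{j_0}\ge16h^4$. For large $h$ we have $j_0\le h$, and from now on $j\ge j_0$. Then $3^j>\ell$ and
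\begin{align}\label{eq:small}
\ell^2/\eta=16h^3\le\eta c_j .
\end{align}

\emph{Step 2: Extending a strategy.} Consider a strategy acting on one or several independent segments, each partitioned by $\mathcal P_j$, and let $D$ be its expected number of reads. Call a segment \emph{settled} if it is certified or has $\sigma<\eta$. Initially every segment is settled, since $3^j>\ell$ gives $\sigma=0$.

Lemma~\ref{lem:test} provides a \emph{test} that reads at most $\ell^2$ coordinates of a segment and certifies it with conditional probability at least $\sigma$. We extend the strategy as follows. After each original read, we apply the test repeatedly to the segment concerned until it is settled. This terminates, because each such test reads a new coordinate. The original strategy proceeds as before, ignoring the tests, and no coordinate is read twice.

An original read and the tests that follow it form a \emph{round}. A round affects only one segment. By \eqref{eq:bias}, at the start and after each round,
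\begin{align}\label{eq:settled}
\left|\E\left[(-1)^{g_j(z_i)}\,\middle|\,\text{history}\right]\right|\le2\eta\qquad\text{for every uncertified segment }z_i .
\end{align}
Let $K$ be the number of segments that the extended strategy certifies, and let $T$ be the number of tests. Then
\begin{align*}
c_j\E K\overset{(a)}{\le}D+\ell^2\,\E T\overset{(b)}{\le}D+\frac{\ell^2}{\eta}\,\E K .
\end{align*}
Here $(a)$ follows by applying the definition of $c_j$ to each segment, with the other segments regarded as coins. Inequality $(b)$ holds because each test, given the past, certifies a new segment with probability at least $\eta$. In view of \eqref{eq:small},
\begin{align}\label{eq:DK}
D\ge(1-\eta)\,c_j\,\E K .
\end{align}

\emph{Step 3: The recursion.} Take a strategy for $\mathcal P_{j+1}$ that certifies its input with probability $p$, and extend it on the four segments. Put $p_s\triangleq\Pr\{K\ge s\}$. Certifying the input requires certifying the three segments in the fixed positions of its pattern. Therefore
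\begin{align}\label{eq:p}
p\le p_3,\qquad p\le\Pr\{\mathcal E\}+p_4,
\end{align}
where $\mathcal E$ is the event that $K\ge3$ and the values of $g_j$ on the first three certified segments complete a pattern.

To bound $\Pr\{\mathcal E\}$, condition on the history $\mathcal H$ up to the end of the round in which a second segment is certified. Let $z_i$ be either of the two remaining segments, and put $\chi_i\triangleq(-1)^{g_j(z_i)}$. By Step~1, there is a sign $d_i$, determined by $\mathcal H$, such that $z_i$ can complete a pattern with the first two segments only if $\chi_i=d_i$. Let $\mathcal T_i$ be the event that $z_i$ is the third segment to be certified.

The conditional mean of $\chi_i$ given the history is a bounded martingale. Stop it at the end of the round in which a third segment is certified, or when the strategy halts if that comes first. By \eqref{eq:settled}, it starts with absolute value at most $2\eta$. It ends at $\chi_i$ on $\mathcal T_i$, and with absolute value at most $2\eta$ off $\mathcal T_i$. Optional stopping gives $|\E[\chi_i1_{\mathcal T_i}|\mathcal H]|\le4\eta$, and so
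\begin{align*}
\Pr\{\mathcal T_i,\ \chi_i=d_i\,|\,\mathcal H\}=\tfrac12\,\E[(1+d_i\chi_i)1_{\mathcal T_i}|\mathcal H]\le\tfrac12\Pr\{\mathcal T_i|\mathcal H\}+2\eta .
\end{align*}
Summing over the two segments and averaging over $\mathcal H$, we obtain $\Pr\{\mathcal E\}\le p_3/2+4\eta p_2$. Consequently,
\begin{align*}
\tfrac72\,p\overset{(a)}{\le}3p_3+p_4+4\eta p_2\overset{(b)}{\le}(1+2\eta)\,\E K .
\end{align*}
In $(a)$ we added $5/2$ times the first inequality in \eqref{eq:p} to the second. In $(b)$ we used $\E K=p_1+p_2+p_3+p_4$, which is at least $3p_3+p_4$ and at least $2p_2$. Together with \eqref{eq:DK}, this proves
\begin{align*}
c_{j+1}\ge\frac72\cdot\frac{1-\eta}{1+2\eta}\,c_j .
\end{align*}
Since $\eta=1/h$, the product of at most $h$ factors $(1-\eta)/(1+2\eta)$ is at least $e^{-2}/4$. Moreover, $(7/6)^{j_0}=(3^{j_0})^{\alpha-1}\le(48h^4)^{\alpha-1}=O(h)$. Hence
\begin{align}\label{eq:ch}
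c_h\ge\frac{e^{-2}}4\,3^{j_0}(7/2)^{h-j_0}=\Omega\left((7/2)^h/h\right).
\end{align}

\emph{Step 4: Guessing $g$.} Take a decision tree as in the statement, with $D$ expected reads, and extend it as in Step~2, with a single segment and $j=h$. By \eqref{eq:settled}, if the input ends up uncertified, the output is correct with conditional probability at most $1/2+\eta$. Thus $\gamma\le\E K/2+\eta$. Substituting in \eqref{eq:DK} gives $D\ge2(1-\eta)(\gamma-\eta)c_h$, and \eqref{eq:ch} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Take the partition and the function $g$ of Theorem~\ref{thm:tree}, with $n=4^h$, and put $M\triangleq n^{256}=2^{512h}$. Let $R$ be a uniform map from $\{1,\ldots,n\}$ to $\{1,\ldots,M\}$, and let $Q$ be an independent uniform $n\times M$ binary matrix. Define
\begin{align}\label{eq:index}
z(r,q)\triangleq\big(q(i,r(i))\big)_{i=1}^n,\qquad f(r,q)\triangleq g(z(r,q)).
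\end{align}
The string $z(R,Q)$ is uniform on $\{0,1\}^n$.

Consider a cell that fixes the coordinates $i\in\mathcal J$ to values $v_i$, together with indices $e_i\in\{1,\ldots,M\}$ for $i\in\mathcal J$. Associate with them the rectangle
\begin{align*}
\{r:r(i)=e_i\ \ \forall i\in\mathcal J\}\times\{q:q(i,e_i)=v_i\ \ \forall i\in\mathcal J\}.
\end{align*}
These rectangles partition $\mathcal R\times\mathcal Q$. Each has probability $(2M)^{-3^h}=2^{-C}$, and $f$ is constant on each. Lemma~\ref{lem:loop} gives a well-posed loop in which $U=Y$ is the index of the rectangle containing $(R,Q)$. This proves the first property.

For the second, take a causal loop with flow $\Phi$ and advantage $\gamma$. We turn it into a two-party protocol for a single instance $(R,Q)$. The public coins are $W$ and a uniform index $J\in\{1,\ldots,N\}$. Each party places its input in position $J$ and draws its other $N-1$ inputs privately. This gives the correct joint distribution because $R$ and $Q$ are independent. The parties run \eqref{eq:causal}, and the guessing party appends $\hat f_J$. The last bit of the transcript $\Gamma$ equals $f(R,Q)$ with probability at least $1/2+\gamma$, and
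\begin{align*}
I(R,Q;\Gamma|W,J)\overset{(a)}{\le}1+\frac1N\sum_{t=1}^NI(R_t,Q_t;A^k,B^k|W)\overset{(b)}{\le}1+\Phi .
\end{align*}
Here $(a)$ accounts for the appended bit, and $(b)$ holds because the instances are independent given $W$.

Apply Fact~\ref{fact:compress} in the appendix with error $\gamma/2$, announce the simulated last bit, and fix the coins at their best value. The result is a deterministic protocol that outputs $f(R,Q)$ with probability at least $1/2+\gamma/2$ and exchanges
\begin{align*}
\Lambda=O_\gamma\left((\Phi+2)\log^2(\Phi+2)\right)
\end{align*}
bits. By Fact~\ref{fact:lift}, a randomized decision tree with $O(\Lambda/h)$ reads then outputs $g(z)$ with probability at least $1/2+\gamma/2-o(1)$ for uniform $z$. Theorem~\ref{thm:tree} forces $\Lambda=\Omega_\gamma((7/2)^h)$. Since either $\Phi+2\ge4^h$ or $\log(\Phi+2)\le2h$, we conclude that
\begin{align*}
\Phi=\Omega_\gamma\left((7/2)^h/h^2\right).
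\end{align*}
On the other hand, $C^\alpha/(\log C)^4=O(h^{\alpha-4}(7/2)^h)$, and $\alpha-4<-2$. None of the implied constants depends on the causal loop, so \eqref{eq:main} holds for all $h\ge h_0(\gamma)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{coro:links}]
Merging each link with the block that feeds it gives a causal loop with local noises $(Z_1,Z_3)$ and $(Z_2,Z_4)$. Let $\Theta$ collect all the exogenous signals except $Z_3$. Then
\begin{align*}
I(X_1^k\to A^k)&\overset{(a)}{=}I(\Theta;A^k)\overset{(b)}{=}\sum_{i=1}^kI(\Theta,B^{i-1};A(i)|A^{i-1})\\
&\overset{(c)}{\ge}\sum_{i=1}^kI(\mathbf R,\mathbf Q;A(i)|A^{i-1},B^{i-1},W).
\end{align*}
Equality $(a)$ is the conservation law \eqref{eq:flow} applied to the first link~\cite[Theorem~1]{dso13}. Equality $(b)$ holds because $B^{i-1}$ is a function of $(\Theta,A^{i-1})$, and $(c)$ follows from the chain rule. In the same way,
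\begin{align*}
I(X_2^k\to B^k)\ge\sum_{i=1}^kI(\mathbf R,\mathbf Q;B(i)|A^{i},B^{i-1},W).
\end{align*}
The two lower bounds add up to $N\Phi$, and Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rigid}]
\emph{(i) implies (ii).} Running $N$ relabeled instances side by side gives zero excess.

\emph{(iii) implies (i).} Form a directed graph on the disjoint union of $\mathcal U^2$ and $\mathcal Y^2$, with arcs
\begin{align*}
(u,u')\to(S_1(u,r),S_1(u',r)),\qquad(y,y')\to(S_2(y,q),S_2(y',q))
\end{align*}
for all $r$ and $q$. A pair with equal entries leads only to such pairs. By (iii), no cycle passes through a pair with unequal entries. Hence, for $k=|\mathcal U|^2+|\mathcal Y|^2$, every walk with $k$ arcs ends at a pair with equal entries.

Let $\sim_i$ be the equivalence relation, on $\mathcal U$ and on $\mathcal Y$, generated by the endpoints of the walks with $i$ arcs. These relations become finer as $i$ grows. The relation $\sim_0$ has a single class on each alphabet, and $\sim_k$ is equality. Applying $S_1(\cdot,r)$ along a chain of generating pairs shows that $u\sim_{i-1}u'$ implies $S_1(u,r)\sim_iS_1(u',r)$, and the same holds for $S_2$. Labeling each value by its classes under $\sim_1,\ldots,\sim_k$ therefore gives a time order.

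\emph{(ii) implies (iii).} Fix $m$ and a causal loop with excess $\varepsilon$. By \eqref{eq:excess}, both $H(A^k|\mathbf Y,W)$ and $H(B^k|\mathbf U,W)$ are at most $2\varepsilon N$. We can thus fix $(W,Z_1,Z_2)$ at a value for which
\begin{align}\label{eq:delta}
H(\mathbf Y|A^k)+H(A^k|\mathbf Y)+H(\mathbf U|B^k)+H(B^k|\mathbf U)\le\delta\triangleq6\varepsilon N .
\end{align}
Write $\tilde Y=(\mathbf Y,A^k)$ and $\tilde U=(\mathbf U,B^k)$. We build a loop with $m$ turns out of conditional copies, a device that goes back to~\cite{zy98}.
\begin{enumerate}
\item Draw $\tilde Y$, and then $m$ copies $\tilde U_1,\ldots,\tilde U_m$ of $\tilde U$ that are conditionally independent given $\tilde Y$.
\item Replace $\tilde Y$ by $m$ copies $\tilde Y_1,\ldots,\tilde Y_m$, drawn independently from its conditional law given $(\tilde U_1,\ldots,\tilde U_m)$. Every pair $(\tilde U_i,\tilde Y_j)$ then has the law of $(\tilde U,\tilde Y)$.
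\item For each $j$, independently draw $\mathbf R_j$ from $P_{\mathbf R|\tilde U,\tilde Y}(\cdot|\tilde U_j,\tilde Y_j)$ and $\mathbf Q_j$ from $P_{\mathbf Q|\tilde U,\tilde Y}(\cdot|\tilde U_{j+1},\tilde Y_j)$, with indices modulo $m$.
\end{enumerate}
Put $\mathbf V=(\mathbf U_j,\mathbf Y_j)_{j=1}^m$ and $\boldsymbol\Theta=(\mathbf R_j,\mathbf Q_j)_{j=1}^m$. Almost surely, for all $i$ and $j$,
\begin{align*}
A_j(i)=F_i(B_j^{i-1},\mathbf R_j),\qquad B_{j+1}(i)=G_i(A_j^i,\mathbf Q_j).
\end{align*}
By induction on $i$, all the sequences $A_j^k$ and $B_j^k$ are functions of $\boldsymbol\Theta$. This is where causality enters. From \eqref{eq:delta},
\begin{align}\label{eq:HV}
H(\mathbf V|\boldsymbol\Theta)\le m\delta .
\end{align}

Let $\Pi$ be the law of the pair $(V,\Theta)$ obtained by applying the same three steps to a single instance, with $(U,Y)$ in place of $(\tilde U,\tilde Y)$. We compare the law of $(\mathbf V,\boldsymbol\Theta)$ with $\Pi^{\otimes N}$, using the following consequence of the chain rule and convexity of divergence. Suppose that $\Xi$ is a function of $\tilde\Xi$ and that $T_1,T_2,\ldots$ are conditionally independent given $\tilde\Xi$. For any reference law of the form $P^*=P^*_\Xi\prod_jP^*_{T_j|\Xi}$,
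\begin{align}\label{eq:div}
D(P_{\Xi,T_1,T_2,\ldots}\|P^*)\le D(P_\Xi\|P^*_\Xi)+\sum_j\E\,D(P_{T_j|\tilde\Xi}\|P^*_{T_j|\Xi}).
\end{align}
The $j$th summand equals $I(T_j;\tilde\Xi|\Xi)+\E\,D(P_{T_j|\Xi}\|P^*_{T_j|\Xi})$.

We apply \eqref{eq:div} to the boldface variables after each step, taking as reference the $N$-fold product of the corresponding single-instance law.
\begin{itemize}
\item In step 1, each summand is $I(\mathbf U;\tilde Y|\mathbf Y)\le\delta$. The divergence is thus at most $m\delta$.
\item In step 2, we have $\Xi=(\mathbf U_j)_j$ and $H(\tilde\Xi|\Xi)\le m\delta$, and each $(\Xi,\mathbf Y_j)$ has the law produced by step 1. The divergence is thus at most $m(m\delta+m\delta)$.
\item In step 3, each of the $2m$ summands equals $I(\mathbf R;\tilde U,\tilde Y|\mathbf U,\mathbf Y)$ or $I(\mathbf Q;\tilde U,\tilde Y|\mathbf U,\mathbf Y)$, and so is at most $\delta$.
\end{itemize}
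Altogether,
\begin{align}\label{eq:close}
D(P_{\mathbf V,\boldsymbol\Theta}\|\Pi^{\otimes N})\le4m^2\delta .
\end{align}

Let $\bar P$ be the average of the $N$ single-instance marginals of $(\mathbf V,\boldsymbol\Theta)$. By superadditivity and convexity, \eqref{eq:close} gives $D(\bar P\|\Pi)\le24m^2\varepsilon$. Also, by \eqref{eq:HV} and \eqref{eq:close},
\begin{align*}
\E_{\bar P}[-\log\Pi(V|\Theta)]=\frac1N\left[H(\mathbf V|\boldsymbol\Theta)+\E\,D\big(P_{\mathbf V|\boldsymbol\Theta}\|\Pi_{V|\Theta}^{\otimes N}\big)\right]\le30m^2\varepsilon .
\end{align*}
As $\varepsilon\to0$, the law $\bar P$ converges to $\Pi$ while staying within its finite support. Hence $H(V|\Theta)=0$ under $\Pi$.

Finally, since $P_{U,Y}$ is strictly positive, so is $\Pi_V$. By \eqref{eq:rect}, we have $P_{R|U,Y}(r|u,y)>0$ whenever $y=S_1(u,r)$, and likewise for $Q$. Every solution of \eqref{eq:turns}, taken together with its inputs, therefore has positive probability under $\Pi$. As $H(V|\Theta)=0$, no input has two solutions, completing the proof.
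\end{IEEEproof}

\section{Potential Applications}\label{sec:appl}
Theorem~\ref{thm:main} marks a limit of a common way of proving data-rate bounds. Any argument that uses only \eqref{eq:markov}--\eqref{eq:mm} and inequalities valid for arbitrary random variables applies to well-posed delay-free loops too. For the task of Theorem~\ref{thm:main}, it cannot show that more than $C$ bits per link are needed, whereas the total requirement exceeds $C^{1.14}$ for large $C$. A general theory of the rates needed by two stations with independent observations must therefore use the order of events in some further way, even to be accurate within a constant factor.

The theorem can also be read as a result in communication complexity. The function $f$ has a partition into $2^C$ rectangles on which it is constant, so the logarithms of its rank and of its partition bound are at most $C$. Yet its communication and information complexities under the \emph{uniform} distribution are at least $C^{\alpha-o(1)}$, for every fixed error below $1/2$. In particular, the exponent $2$ in the bound of~\cite{hjr16} for product distributions cannot be replaced by any number below $\alpha$.

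For loops that satisfy its positivity hypothesis, Theorem~\ref{thm:rigid} reduces an asymptotic coding question to a finite test. Reproduction with vanishing excess is possible exactly when the graph of pairs used in its proof has no cycle through a pair with unequal entries.

\section{Conclusions}\label{sec:concl}
For finite two-block loops with independent inputs, conservation of information flow follows from unique solvability alone. Causality imposes an additional cost, which that law does not register. We have shown that this cost can raise a flow of $C$ bits to $C^{\alpha-o(1)}$ bits, with $\alpha=\log_3(7/2)$, regardless of horizon, block length and shared randomness. When every pair of signal values can occur, the excess rate of link-by-link reproduction vanishes only for loops that are causal after relabeling. Our examples rely on a random choice of labels and have very large input alphabets. It remains open to find the best exponent between $\alpha$ and $2$, and to find natural plants with a growing gap.

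\section{Appendix}
In the first two lemmas, $\eta=1/h$, $\ell=4h$, and the terminology is that of the proof of Theorem~\ref{thm:tree}.

\begin{lem}\label{lem:signs}
For every partition of $\{0,1\}^d$ into cells, with $1\le d\le4^h$, there is a Boolean function $g$, constant on each cell, such that $|\E[(-1)^{g(z)}\,|\,z\in\rho]|\le\sigma(\rho)+\eta$ for every subcube $\rho$.
\end{lem}
\begin{IEEEproof}
Give the cells independent uniform values, and fix $\rho$. The cells near $\rho$ contribute at most $\sigma(\rho)$ to the absolute value of the conditional mean. Every other cell has conditional probability at most $2^{-\ell}$, so the squares of these probabilities add up to at most $2^{-\ell}$. By Hoeffding's inequality, their contribution exceeds $\eta$ in absolute value with probability at most $2\exp(-\eta^22^{\ell}/2)$. Since $4^h\ge4h^2$, this is at most $2e^{-2d}$. There are $3^d$ subcubes and $2\cdot3^de^{-2d}<1$, so some choice of values works for all of them.
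\end{IEEEproof}

The next lemma is the classical argument for turning certificates into a decision tree~\cite{bi87}.

\begin{lem}\label{lem:test}
Starting from any subcube $\rho$, one can read at most $\ell^2$ further coordinates in such a way that $z$ is certified whenever its cell is near $\rho$.
\end{lem}
\begin{IEEEproof}
List the cells near $\rho$. While some listed cell agrees with all the values read and has unread fixed coordinates, choose one such cell and read those coordinates. Each pass makes at most $\ell$ reads. Two distinct cells fix some coordinate to opposite values, and if both agree with the values read, this coordinate is still unread. Hence each pass reads a new fixed coordinate of every listed cell that was still in agreement. After at most $\ell$ passes, every listed cell is either contradicted or fully read. The cell of $z$ is never contradicted.
\end{IEEEproof}

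\begin{lem}\label{lem:loop}
Let the rectangles $\mathcal R_v\times\mathcal Q_v$, indexed by the integers $v$ modulo $\nu$, partition $\mathcal R\times\mathcal Q$. There is a well-posed delay-free loop with $|\mathcal U|=|\mathcal Y|=\nu$ whose solution $u=y$ is the index of the rectangle containing $(r,q)$.
\end{lem}
\begin{IEEEproof}
Let $S_1(u,r)$ be the first index $v$ in the cyclic sequence $u,u+1,\ldots$ with $r\in\mathcal R_v$. Let $S_2(y,q)$ be $y$ if $q\in\mathcal Q_y$, and $y+1$ otherwise. The index of the rectangle containing $(r,q)$ gives a solution.

Conversely, every solution has $r\in\mathcal R_y$. If $q\notin\mathcal Q_y$, then $S_1(y+1,r)=y$, so $y$ is the only index with $r\in\mathcal R_y$. No rectangle would then contain $(r,q)$, which is impossible. Thus $q\in\mathcal Q_y$ and $u=y$.
\end{IEEEproof}

We finish with the two published theorems used in the proof of Theorem~\ref{thm:main}. For independent inputs, the internal and external information costs of a protocol coincide, so the first may be stated with either.

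\begin{fact}[Sherstov~\cite{sher18}]\label{fact:compress}
Let $0<\epsilon<1/2$ and $I_0\ge2$. Consider a finite two-party protocol with public and private coins, run on independent finite inputs $R$ and $Q$. Suppose that the mutual information between $(R,Q)$ and the transcript, given the public coins, is at most $I_0$. Then a public-coin protocol that exchanges $O((I_0/\epsilon)\log^2(I_0/\epsilon))$ bits in the worst case produces a simulated transcript whose joint law with $(R,Q)$ is within total variation distance $\epsilon$ of the original one.
\end{fact}

\begin{fact}[G\"o\"os, Pitassi and Watson~\cite{gpw20}]\label{fact:lift}
Let $M=n^{256}$ and let $z(r,q)$ be as in \eqref{eq:index}. For every deterministic protocol on $(r,q)$ that exchanges at most $\Lambda$ bits, there is a randomized decision tree with $O(\Lambda/\log n)$ reads that has the following property. On every input $z\in\{0,1\}^n$, its output is within total variation distance $o(1)$, as $n\to\infty$, of the transcript of the protocol on a pair drawn uniformly from $\{(r,q):z(r,q)=z\}$. The bounds are uniform over protocols and inputs.
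\end{fact}

\end{document}
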